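# A short proof that Policy Iteration is exponential for discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hollanders, Delvenne and Jungers proved that greedy Policy Iteration (PI) can take exponentially many steps on discounted Markov Decision Processes (MDPs) when the discount factor is part of the input. Their argument applies perturbation analysis to an intricate total-reward example due to Fearnley.**

**In this work, we give an elementary and self-contained proof that uses neither ingredient. We construct a discounted MDP with $n$ states and a sink on which PI visits exactly $2^n$ policies. After $t$ steps, the value vector is a fixed linear function of the binary digits of $t$.**

## I. Introduction

A Markov Decision Process (MDP) models a controller who steers a random walk on a finite set of *states*. In each state the controller selects an *action*, which yields a *reward* and fixes the distribution of the next state. Under the *discounted-reward* criterion, a reward received after $t$ moves is weighted by $\lambda^t$, for some *discount factor* $\lambda<1$. A standard way to find the best choice of actions is Howard's *greedy Policy Iteration* (PI) [8]. It evaluates the current choice, switches every state to its most appealing action, and repeats.

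Ye [12] showed that PI is strongly polynomial for every fixed $\lambda$. Fearnley [2], adapting Friedmann's construction for parity games [5], showed that it is exponential for the total- and average-reward criteria. Hollanders, Delvenne and Jungers [7] extended this lower bound to discounted MDPs. They take from [2] a counter with $m$ bits and $7m+4$ states, together with its analysis. They then prove, through determinant and perturbation estimates, that a discount factor close enough to $1$ preserves every decision of PI.

Other counters have been designed since. Christ and Yannakakis [1] give one for total rewards. It has four states per bit and three phases per increment, and further gadgets are needed to make greedy PI follow it. Zhong and Ye [13] recently strengthened the theorem of [7] to deterministic MDPs with at most two actions per state. Their counter uses over a hundred states per bit and five iterations per increment, and it is analyzed as $\lambda$ tends to $1$.

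In this work, we prove the theorem of [7], including the polynomial bound on the encoding length, with **one state per bit and one iteration per increment**. All values are given in closed form for the discounted problem itself, so there are no phases to track and no errors to estimate. No earlier lower bound is used. Our example is stochastic and has up to $n+1$ actions per state, so it does not recover the stronger result of [13].

Several ingredients are borrowed. Distracting the high bits of a counter with briefly attractive actions is the idea behind [5] and [2], and the rule that a bit must wait for all lower bits is explicit in [1]. Lowering the appeal of an action by returning to the same state with high probability is a device from [2] and [3]. Two of our actions correspond to opposite facets of the Klee–Minty cube [10]; see [11] for related single-switch examples on MDPs. Rescaled values measured from a common reference are used by Kaul and Végh [9] to embed a different linear program in an MDP. Converting a stopping probability into a discount is standard [4]. Our contribution is the example that combines these ideas, in particular its waiting actions, whose advantage becomes exactly zero one step after they are selected.

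Section II fixes the notation. Section III builds the example. Section IV shows that PI counts in binary on it and derives the main theorem.

## II. Definitions and preliminaries

### A. Discounted-reward Markov Decision Processes

We consider MDPs with states $1,\dots,n$ and an absorbing sink $\tau$ in which no reward is collected. Each state $i\le n$ has a finite set $\mathcal U_i$ of actions. Action $u\in\mathcal U_i$ yields the reward $r_i^u$ and leads to state $l$ with probability $P^u_{i,l}$. The discount factor is $\lambda\in(0,1)$.

For $x\in\mathbb R^n$, the *advantage* of $u\in\mathcal U_i$ at $x$ is

$$g_{i,u}(x)=r_i^u+\lambda\sum_{l=1}^n P^u_{i,l}\,x_l-x_i. \tag{1}$$

A *policy* $\pi$ selects one action $\pi(i)\in\mathcal U_i$ for each $i$. Its *value* $x^\pi$, the vector of expected discounted rewards, solves $(I-\lambda P^\pi)x=r^\pi$, that is,

$$g_{i,\pi(i)}(x)=0\qquad\text{for } i=1,\dots,n. \tag{2}$$

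The solution is unique, because $\lambda P^\pi$ is a nonnegative matrix with row sums below $1$. To evaluate a policy, it is therefore enough to exhibit a vector at which all its actions have advantage zero.

### B. Policy Iteration

The *appeal* of $u\in\mathcal U_i$ under $\pi$ is $g_{i,u}(x^\pi)+x^\pi_i$. Within one state, maximizing the appeal and maximizing the advantage are the same thing, so PI can be written as follows.

**Algorithm 1** Greedy Policy Iteration

Given a policy $\pi_0$, repeat for $t=0,1,2,\dots$:

1. Compute $x^{\pi_t}$.
2. For every $i$, choose $\pi_{t+1}(i)\in\operatorname{argmax}_{u\in\mathcal U_i}\,g_{i,u}(x^{\pi_t})$.
3. If $\pi_{t+1}=\pi_t$, return $\pi_t$.

In our example the maximizer will always be unique, so the tie-breaking rule is irrelevant.

## III. An example with one state per bit

Fix $n\ge2$. We first show that a change of variables lets us prescribe advantages with small coefficients of either sign. We then choose the advantages we need.

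### A. Actions with a prescribed advantage

For $y\in\mathbb R^n$, define $X(y)\in\mathbb R^n$ by

$$X(y)_l=y_l+(y_1+\dots+y_n).$$

The entries of $X(y)$ add up to $(n+1)(y_1+\dots+y_n)$. Hence $X(y)$ determines $y_1+\dots+y_n$, and therefore $y$.

**Lemma 1:** Let $i,j\in\{1,\dots,n\}$, $r\in\mathbb R$, $0<w\le1$ and $|\alpha|\le 1/n$, and assume that $\lambda\ge1-w/n^3$. Then one can give state $i$ an action $u$ with reward $r$ such that

$$g_{i,u}(X(y))=r+w\,(\alpha y_j-y_i)\qquad\text{for all } y\in\mathbb R^n. \tag{3}$$

*Proof:* Write $e_l$ for the $l$-th unit vector of $\mathbb R^n$, and let

$$q=(1-w)\,e_i+w\alpha\,e_j+\frac{w(1-\alpha)}{n+1}\,(e_1+\dots+e_n). \tag{4}$$

This vector is nonnegative, since $w\le 1$, $\alpha\le1$ and $\alpha+\frac{1-\alpha}{n+1}=\frac{1+n\alpha}{n+1}\ge0$. The sum of its entries is

$$1-\frac{w(1-\alpha)}{n+1}\;\le\;1-\frac{w}{2(n+1)}\;\le\;1-\frac{w}{n^3}\;\le\;\lambda .$$

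We may thus set $P^u_{i,l}=q_l/\lambda$ for $l\le n$ and send the remaining probability to $\tau$. For $x=X(y)$ and $S=y_1+\dots+y_n$, we get

$$\begin{aligned}\lambda\sum_{l=1}^nP^u_{i,l}\,x_l&=(1-w)(y_i+S)+w\alpha\,(y_j+S)+w(1-\alpha)S\\&=(y_i+S)+w\,(\alpha y_j-y_i).\end{aligned}$$

Adding $r$ and subtracting $x_i=y_i+S$ gives (3). ∎

### B. The example

**Example 1:** Let $\lambda=1-n^{-(n+4)}$. Each state $i\in\{1,\dots,n\}$ has the following $i+1$ actions, obtained from Lemma 1.

| Action | $r$ | $w$ | $\alpha$ | Index $j$ in (3) |
|---|---|---|---|---|
| $\mathsf{copy}$ | $0$ | $1/(i\,n^i)$ | $1/n$ | $i+1$ |
| $\mathsf{negate}$ | $1/i$ | $1/(i\,n^i)$ | $-1/n$ | $i+1$ |
| $\mathsf{wait}_j$, for $1\le j<i$ | $1/j$ | $1$ | $-1/(j\,n^j)$ | $j$ |

At state $n$, the actions $\mathsf{copy}$ and $\mathsf{negate}$ use $\alpha=0$ instead, so that the index $j$ plays no role. The lemma applies in every case, because $|\alpha|\le1/n$ and $n^{-(n+1)}\le w\le1$.

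To each string $b\in\{0,1\}^n$, with least significant bit $b_1$, we associate the vector

$$x(b)=X(n\,b_1,\;n^2b_2,\;\dots,\;n^nb_n).$$

Distinct strings give distinct vectors. Put $b_{n+1}=0$. Substituting $y_l=n^lb_l$ in (3) gives the advantages at $x(b)$:

$$\begin{aligned}
g_{i,\mathsf{copy}}(x(b))&=(b_{i+1}-b_i)/i,\\
g_{i,\mathsf{negate}}(x(b))&=(1-b_{i+1}-b_i)/i,\\
g_{i,\mathsf{wait}_j}(x(b))&=(1-b_j)/j-n^i\,b_i .
\end{aligned} \tag{5}$$

Call $b_{i+1}$ the *output* of $\mathsf{copy}$ at state $i$, and $1-b_{i+1}$ the *output* of $\mathsf{negate}$. Exactly one of these two actions has output $1$, and each has advantage $(\text{output}-b_i)/i$.

## IV. Policy Iteration as a binary counter

The analysis uses only (2) and (5). We identify the actions that PI selects at $x(b)$, check that they add one to $b$, and conclude by induction.

### A. The greedy actions

**Lemma 2:** For every $b\in\{0,1\}^n$, each state $i$ has a unique action of largest advantage at $x(b)$.

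(a) If $b_i=0$ and the lowest zero of $b$ is at a position $k<i$, this action is $\mathsf{wait}_k$.

(b) Otherwise, it is whichever of $\mathsf{copy}$ and $\mathsf{negate}$ has output $1$.

*Proof:* (a) The advantage of $\mathsf{wait}_j$ is $(1-b_j)/j$. This is $0$ for $j<k$, equal to $1/k$ for $j=k$, and less than $1/k$ for $j>k$. The two other actions have advantage at most $1/i<1/k$.

(b) The action with output $1$ has advantage $(1-b_i)/i$, and the action with output $0$ has less. If $b_i=1$, every waiting action has advantage at most $1-n^i<0$. If $b_i=0$, then $b_j=1$ for all $j<i$, so every waiting action has advantage $0<1/i$. ∎

### B. The value of the greedy policy

**Lemma 3:** Let $b\ne(1,\dots,1)$, and let $b^+$ be obtained from $b$ by adding one in binary. The policy formed by the actions of Lemma 2 has value $x(b^+)$.

*Proof:* Let $k$ be the position of the lowest zero of $b$. Then $b$ and $b^+$ differ exactly in positions $1,\dots,k$. By (2), it suffices to show that the action selected at each state $i$ has advantage zero at $x(b^+)$. We read this from (5).

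- *Case $i<k$.* The selected action has output $1$ at $b$. Bit $i+1$ changes, so its output at $b^+$ is $0$. Since $b_i^+=0$, the advantage is zero.
- *Case $i=k$, or $i>k$ and $b_i=1$.* The selected action has output $1$ at $b$. Bit $i+1$ does not change, so its output at $b^+$ is still $1$. Since $b_i^+=1$, the advantage is zero.
- *Case $i>k$ and $b_i=0$.* The selected action is $\mathsf{wait}_k$. Since $b_k^+=1$ and $b_i^+=0$, the advantage is zero. ∎

### C. Main result

**Theorem 1 (Main Theorem):** For every $n\ge2$, there is a discounted-reward MDP with $n$ states and a sink, and a starting policy, from which greedy Policy Iteration visits exactly $2^n$ distinct policies. The MDP has $n(n+3)/2$ actions outside the sink. Its rewards, transition probabilities and discount factor are rational numbers with $O(n\log n)$ bits each.

*Proof:* Take Example 1, and let $\pi_0$ select $\mathsf{copy}$ in every state. All rewards of $\pi_0$ are zero, so $x^{\pi_0}=0=x(0,\dots,0)$. Let $b(t)$ be the $n$-bit binary expansion of $t$. By Lemmas 2 and 3 and induction on $t$,

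$$x^{\pi_t}=x(b(t))\qquad\text{for }t=0,1,\dots,2^n-1 .$$

These values are distinct, and hence so are the policies.

At $t=2^n-1$ all bits equal $1$. By Lemma 2(b), the unique best action in each state then has advantage zero. By (2), it is the current action, so PI stops.

The number of actions is $\sum_{i=1}^n(i+1)=n(n+3)/2$. By (4) and Example 1, every number in the instance results from a bounded number of arithmetic operations on integers of absolute value at most $n^{n+4}$. This gives the bound on the number of bits. ∎

Table I illustrates the proof.

**Table I.** The run of PI for $n=3$.

| $t$ | $b_3b_2b_1$ | $\pi_t(3)$ | $\pi_t(2)$ | $\pi_t(1)$ | $(x_3,x_2,x_1)$ |
|---|---|---|---|---|---|
| 0 | 000 | copy | copy | copy | (0, 0, 0) |
| 1 | 001 | wait₁ | wait₁ | negate | (3, 3, 6) |
| 2 | 010 | wait₂ | negate | negate | (9, 18, 9) |
| 3 | 011 | wait₁ | negate | copy | (12, 21, 15) |
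| 4 | 100 | negate | negate | copy | (54, 27, 27) |
| 5 | 101 | negate | wait₁ | negate | (57, 30, 33) |
| 6 | 110 | negate | copy | negate | (63, 45, 36) |
| 7 | 111 | negate | copy | copy | (66, 48, 42) |

## V. Conclusions and perspectives

The exponential behavior of PI on discounted MDPs follows from the three formulas in (5). The direct construction also improves the parameters of [7]. The guaranteed number of iterations grows from about $2^{n/7}$ to $2^n$, and the discount factor takes $O(n\log n)$ bits rather than $O(n^2)$.

The argument also works if Example 1 is built with $\lambda=1$. The entries of (4) sum to less than $1$, so every action then leads to $\tau$ with positive probability and (2) still has a unique solution. This gives the same bound for the total-reward criterion of [2], with all rewards in $[0,1]$.

Our counter relies on having one waiting action for each lower bit. With two actions per state, PI takes $O(2^n/n)$ iterations [6] and can take $2^{\Omega(n)}$ [13]. It would be interesting to know whether prescribing advantages, as in Lemma 1, can help determine the base of the exponential in that case.
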